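# Identification of Model Order by Minimal Representation: The Exact Redundancy Required

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Two-part description lengths were designed for such tasks as choosing the degree of a polynomial or the number of clusters. In their ideal form the size of a model is its Kolmogorov complexity $K$. This paper shows that the ideal criterion fails at these tasks, and determines exactly how much it must be changed. For independent observations from a smooth parametric family, the criterion $[-\log \text{likelihood} + K(\text{model})]$ almost surely overestimates the order infinitely often, at every parameter point that is not rational. If each unit of order is charged $f(K)$ further bits, the order is identified at almost every point if and only if $\sum_k 2^{-f(k)}<\infty$, and at every point if and only if $\sum_k k\,2^{-f(k)}<\infty$. The positive results allow competing models of unbounded order and unbounded likelihood, with no smoothness. Applications to polynomial fitting and to Gaussian mixtures with unrestricted variances are given.

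**Table of Contents**

1 Introduction
2 Ideal Representation Criterion
3 Properties of $o(q_n^*)$
4 Choice of the Representation
5 Applications

## 1 Introduction

Description length is a standard means of deciding how many terms or components a statistical model should have. Its justification refers to the shortest program for a universal computer, and practical codes are regarded as approximations to that program. This paper asks whether the criterion being approximated makes the right decision.

The problem can be put as follows. There is a countable set $Q$ of models with rational parameters. Each model $q$ has an order $o(q)$ and a size $s(q)$ in bits. From observations $x^n=x_1,\dots,x_n$ one selects the model $q_n^*$ that minimizes

$$r(q,x^n)=s(q)-\log P_q(x^n).$$

The true parameters are real numbers, so the true distribution is usually not in $Q$. One hopes that $o(q_n^*)$ nevertheless settles on the true order. The criterion goes back to Wallace and Boulton [20] and Rissanen [15]. Segen and Sanderson [17] derived it from a universal Turing machine, proved limiting properties that hold for any representation of the parameters, and recommended the least redundant representation. Their support for the choice of order was numerical.

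Most theorems on order estimation concern other criteria. One kind replaces $s(q)$ by a penalty depending on the order and on $n$, as in Schwarz [16]. Hannan and Quinn [9] found that a penalty of order $\log\log n$ is the smallest that works for autoregressions. Gassiat and van Handel [6] obtained this rate for location mixtures with no bound on the number of components. Another kind averages the likelihood over the parameters, and then identifies the order at almost every parameter point [3]. Neither kind has to describe a particular model.

For the two-part criterion itself, Barron and Cover [2] proved that a true density belonging to $Q$ is eventually selected. They and Zhang [22] also obtained convergence in Hellinger distance when the sizes are multiplied by $\lambda>1$, but such convergence says nothing about the order. Known failures of the criterion use misspecified or specially constructed classes [7], [11], [23]. The case $s=K$ has been studied for prediction [12], [14] and for individual data strings [18], [19]. The guarantees of [18] hold up to $O(\log n)$ bits, which is enough to hide an additional parameter.

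We show that the ideal criterion identifies the order only at rational parameter points, and that no multiplier $\lambda$ repairs it (Theorem 1). The reason is that a short program for the parameters often contains their precision as well. An additional parameter on that scale then costs a bounded number of bits, which sampling noise repays infinitely often.

We then consider the sizes $K(q)+o(q)f(K(q))$ and give necessary and sufficient conditions on $f$ for identification almost everywhere (Theorem 2) and everywhere (Theorem 3). For $f(k)=c\log k$ they read as follows.

| Value of $c$ | Points at which the order is identified |
|---|---|
| $c=0$ | the rational points only |
| $0<c\le1$ | a set of Lebesgue measure zero |
| $1<c\le2$ | almost all points, but no computable irrational point |
| $c>2$ | all points |

The thresholds do not depend on the family, its dimension, or the universal machine. A typical parameter point given to accuracy $n^{-1/2}$ has complexity of order $\log n$, so the first threshold is a counterpart of the Hannan–Quinn rate. The second comes from the gap between the total weight of many programs and the weight of the shortest one. Gaps of this kind were studied by Gács [5] and Andreev [1], whose game arguments are the model for Lemma 4.

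Section 2 defines the criterion and the assumptions. Section 3 proves the theorems, Section 4 draws consequences for other representations, and Section 5 gives applications.

## 2 Ideal Representation Criterion

The observations are independent and identically distributed in a box of $\mathbb R^l$, bounded or not. The models form a decidable set $Q$ of finite strings. A model $q$ has a density $p_q$ and a computable order $o(q)\in\{0,1,\dots\}$, and $P_q(x^n)=\prod_j p_q(x_j)$. We assume that an algorithm approximates $p_q$ in $L^1$, to any requested accuracy, by rational step functions. Probabilities of rational boxes, and Hellinger distances $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ between models, are then computable. The symbol $\log$ means $\log_2$.

If $\sum_q2^{-s(q)}<\infty$, then $\sum_q2^{-s(q)}P_q(x^n)$ is almost surely finite, so $r(q,x^n)$ has a minimum. We let $q_n^*$ be the first minimizer.

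Let $K$ be prefix complexity for any fixed optimal universal machine. We use the following facts [13].

**K1.** $\sum_y2^{-K(y)}\le1$. An object computed from $y$ and $z$ has complexity at most $K(y)+K(z)+O(1)$. An integer $j$ has complexity at most $2\log(2+|j|)+O(1)$.

**K2.** If $w\ge0$ is computably approximable from below and $\sum_yw(y)<\infty$, then $K(y)\le-\log w(y)+O(1)$.

**K3.** At most $2^{k-K(k)+O(1)}$ objects have complexity at most $k$.

A *correction* is a nonnegative, nondecreasing, computable function $f$ on the positive integers with $f(2k)\le f(k)+O(1)$. It has bounded increments and is $O(\log k)$. The corrected size is

$$s_f(q)=K(q)+o(q)\,f(K(q)).$$

The next definition asks that the true structure be a smooth identifiable family, to which one more parameter can be added.

**Definition**

Let $U\subset\mathbb R^d$, $d\ge1$, be a closed cube with rational corners. Positive densities $p_{a,t}$, with $(a,t)\in U\times[0,t_0]$ and $p_a=p_{a,0}$, form a *regular family of order $o_0$* if the following hold for every interior point $\theta$ of $U$.

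**R1.** From a rational $(a,t)$ one can compute a model with density $p_{a,t}$. Its order is $o_0$ if $t=0$ and $o_0+1$ if $t>0$. No model of order above $o_0$ has a density $p_a$, $a\in U$.

**R2.** If models $q_i$ of order at most $o_0$ converge weakly to $p_\theta$, then all but finitely many are the models of rational points $a_i\in U$, and $a_i\to\theta$.

**R3.** The function $\ln p_{a,t}(x)$ has three continuous derivatives in $(a,t)$. Uniformly in $(a,t)$, the first derivatives are bounded by a function $S(x)$ with $E_\theta e^{cS}<\infty$ for some $c>0$. The second and third are bounded by a function with finite fourth moment under $p_\theta$.

**R4.** The Fisher information matrix $I$ at $(\theta,0)$ is nonsingular.

Models of order above $o_0$ are called *rivals*. Nothing further is assumed about them.

**Definition**

The criterion *identifies the order* at $\theta$ if $o(q_n^*)=o_0$ for all large $n$, $P_\theta$-almost surely. It *overfits* at $\theta$ if $o(q_n^*)>o_0$ infinitely often, $P_\theta$-almost surely.

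A point is rational if all its coordinates are, and irrational otherwise. All proofs remain valid if "rational" is read as "having a finite binary expansion", as in [17]. The letters $C$ and $c$ denote positive constants, which may depend on the class, the family, $\theta$, the size function and the machine.

Our statements are local, so we may shrink $U$ around $\theta$. By R3, $|\ln(p_a/p_b)|\le CS|a-b|$. On a small cube this gives $h(p_a,p_b)\le C|a-b|$ and

$$\int|p_\theta/p_a-1|^k\,p_a\le C|a-\theta|^k,\qquad 2\le k\le31.\tag{1}$$

By R4 the derivatives of $p_a$ at $\theta$ are linearly independent. Hence there are $d$ rational boxes whose vector of probabilities $\mu(a)$ has a nonsingular derivative at $\theta$. Write $\mu(q)$ for the same vector under $p_q$. After a further shrinking,

$$|a-b|\asymp|\mu(a)-\mu(b)|\asymp h(p_a,p_b),\qquad|\mu(q)-\mu(\theta)|\le Ch(p_q,p_\theta).\tag{2}$$

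A rational point of $U$ and its model can now be computed from each other, and we identify them. The sets

$$T_k=\{a\in U\text{ rational}:K(a)\le k\}$$

are finite and uniformly enumerable, and $\sum_k2^{-k}|T_k|\le2$.

Call $s$ *admissible* if $\sum_q2^{-s(q)}<\infty$ and the points of $U$ with denominator $2^m$ have size $O(m)$. Both $s_f$ and $\lambda K$, $\lambda\ge1$, are admissible.

Two inequalities for product measures $P,P'$ will be used. If $A$ is determined by the first $n_0$ observations, then

$$P\{A,\text{ and }P'(x^n)\ge\Lambda P(x^n)\text{ for some }n\ge n_0\}\le P'(A)/\Lambda,\tag{3}$$

$$P\{P(x^n)\ge2P'(x^n)\text{ for some }n\le N\}\le2\sqrt N\,h(p,p').\tag{4}$$

Both follow by stopping at the first such $n$. The event $E$ in (4) satisfies $P(E)\le2(P(E)-P'(E))$, and the total variation distance for $N$ observations is at most $\sqrt N\,h(p,p')$.

## 3 Properties of $o(q_n^*)$

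We first show that the order is not underestimated, and replace the local likelihood by a Brownian motion. Part 3 of the lemma is essentially due to Barron and Cover [2].

**Lemma 1**

For admissible $s$ the following hold $P_\theta$-almost surely.

1. For every rational box $A$, $|P_{q_n^*}(A)-P_\theta(A)|\le n^{-5/12}$ for all large $n$.
2. For all large $n$, $q_n^*$ is either a rival or a point $a\in U$ with $|a-\theta|\le n^{-2/5}$.
3. If $\theta$ is rational, then $o(q_n^*)=o_0$ for all large $n$.
4. On a suitable probability space there is a Brownian motion $Z$ with covariance $I$ such that, uniformly over parameter points $(\theta,0)+u$ with $|u|\le n^{-2/5}$,

$$\ln\frac{P_{(\theta,0)+u}(x^n)}{P_\theta(x^n)}=u\cdot Z(n)-\frac n2\,u^{\mathsf T}Iu+o(1).\tag{5}$$

**Proof**

There is a point within $1/n$ of $\theta$ of size $O(\log n)$. Its log likelihood differs from that of $\theta$ by at most $Cn^{-1}\sum_jS(x_j)$, which is bounded. So for large $n$ the selected model satisfies

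$$2^{-s(q)}P_q(x^n)\ge n^{-C}P_\theta(x^n).$$

Let $A_n$ be the event that the frequency of $A$ is within $n^{-5/12}/2$ of $P_\theta(A)$. By Hoeffding's inequality $A_n$ holds eventually, and $P_q(A_n)\le2\exp(-cn^{1/6})$ for every $q$ that violates the bound in part 1. The probability that $A_n$ holds and some such $q$ satisfies the last display is at most $2n^C\exp(-cn^{1/6})\sum_q2^{-s(q)}$. This is summable in $n$, which proves part 1.

Part 1 implies weak convergence to $p_\theta$, so R2 and (2) give part 2.

The sum of $2^{-s(q)}P_q$ over models with $p_q\ne p_\theta$ is singular to $P_\theta$ on infinite sequences. Its likelihood ratio therefore tends to zero. If $\theta$ is rational, the selected density is eventually $p_\theta$, and R1 and part 2 give part 3.

Partial sums of independent, identically distributed, centered vectors with finite fourth moment can be coupled to a Brownian motion with almost sure error $O(n^{1/4})$ [4]. Apply this to the scores in Taylor's formula. The errors from the first, second and third order terms are $O(n^{1/4-2/5})$, $O(n^{1/2-4/5}\log n)$ and $O(n^{1-6/5})$. This proves (5). ∎

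The next lemma says that a rival which is $\Delta$ bits too long still wins with probability of order $2^{-\Delta}$, if it is suitably placed. Let $(v,1)$, $v\in\mathbb R^d$, be the vector orthogonal to $\mathbb R^d\times\{0\}$ in the inner product given by $I$. Write its squared length in that inner product as $\sigma^2\ln2$.

**Lemma 2**

There are constants $C_0,\kappa>0$, depending only on the family and $\theta$, with the following property. Let $s$ be admissible. Let $(b_i,t_i)$ be rational points with $t_i>0$, let $\Delta_i\ge24$, and put $N_i=\Delta_i/(\sigma t_i)^2$. Suppose that

(a) $|b_i-\theta-t_iv|\le N_i^{-1/2}$;

(b) $\Delta_i=o(N_i^{1/5})$, and both $N_i$ and $\Delta_iN_i$ grow by a factor of at least 25 at each step;

(c) $s(b_i,t_i)+C_0\le s(a)+\kappa N_i|a-\theta|^2+\Delta_i$ for every rational $a\in U$;

(d) $\sum_i2^{-\Delta_i}=\infty$.

Then the criterion overfits at $\theta$.

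**Proof**

Let $Y$ consist of the first $d$ coordinates of $Z$, and let $B=(v,1)\cdot Z/(\sigma\sqrt{\ln2})$. Then $B$ is a standard Brownian motion independent of $Y$. Put $\epsilon_i=\sigma t_i\sqrt{\ln2}$ and $y_i=\epsilon_i^2N_i=\Delta_i\ln2\ge16$. Let $\tau_i$ be the first time $\tau$ at which $\epsilon_iB(\tau)-\epsilon_i^2\tau/2=y_i$, and define

$$E_i=\{N_i\le\tau_i\le3N_i\},\qquad F_i=\Big\{\sup_{\tau\le3N_i}|Y(\tau)|\le\sqrt{N_i}\Big\}.$$

Suppose $E_i\cap F_i$ occurs for a large $i$, and take $n=\lceil\tau_i\rceil$. Rounding the time changes (5) by $o(1)$. By (b), formula (5) applies to $(b_i,t_i)$. By (a) and orthogonality,

$$\log\frac{P_{b_i,t_i}(x^n)}{P_\theta(x^n)}\ge\Delta_i-C.$$

For $|a-\theta|\le n^{-2/5}$ it gives, with a suitable $\kappa$,

$$\log\frac{P_a(x^n)}{P_\theta(x^n)}\le C-\kappa N_i|a-\theta|^2.$$

If $C_0>2C$, then (c) shows that $(b_i,t_i)$ beats all these points. By Lemma 1 a rival is selected.

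If $B$ is given drift $\epsilon_i$, then $\tau_i$ has mean $2N_i$ and variance $8N_i^2/y_i$, so $E_i$ has probability at least $1/2$. Removing the drift multiplies this probability by $e^{-y_i}$. Since $P(F_i)$ is a positive constant,

$$c\,2^{-\Delta_i}\le P(E_i\cap F_i)\le P(E_i)\le2^{-\Delta_i}.$$

Let $j>i$. On $E_i$ we have $\tau_i<N_j$ and $B(\tau_i)\le\frac52\epsilon_iN_i$. By (b), $\epsilon_jB(\tau_i)\le\alpha y_j$, where $\alpha=\frac52\,5^{i-j}\le\frac12$. The maximal inequality for the exponential martingale gives $P(E_j\mid E_i)\le e^{-(1-\alpha)y_j}$. Considering the cases $\alpha y_j\le1$ and $\alpha y_j>1$, we obtain

$$P(E_i\cap E_j)\le2^{-\Delta_i}\big(3\cdot2^{-\Delta_j}+\exp(-5^{j-i-1})\big).$$

Thus the number of events $E_i\cap F_i$, $i\le J$, that occur has a mean tending to infinity and a second moment bounded by a constant times the squared mean. By the second moment form of the Borel–Cantelli lemma [10], infinitely many occur with positive probability. Selection of a rival infinitely often is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. ∎

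To place a rival one must know the scale, and specifying a scale ordinarily costs an unbounded number of bits. For an irrational point, however, infinitely many scales are free. Let $F(m)=K(m,\lfloor2^m\theta\rfloor)$.

**Lemma 3**

If $\theta$ is irrational, there are infinitely many $m$ such that

$$F(m)\le K(a)+C\log(2+2^m|a-\theta|)\quad\text{for every rational }a\in U.\tag{6}$$

**Proof**

Put $\delta_j=2^{-2^j}$. A set is $\delta$-separated if its pairwise distances exceed $\delta$. For $j\ge4$, call $x\in T_k$ *paired at $j$* if some $x'\in T_k$ satisfies $\delta_j\le|x-x'|\le3\delta_{j-1}$. Enumerate these points, keeping each one that is farther than $\delta_{j+1}$ from all those already kept. Let $X_{k,j}$ be the kept set. We claim that

$$\sum_j|X_{k,j}|\le6|T_k|.\tag{7}$$

Let $\nu_j$ be the largest size of a $\delta_j$-separated subset of $T_k$. Extend $X_{k,j}$ to a maximal $\delta_{j+1}$-separated subset $V$. Every $x\in X_{k,j}$ has a different point of $V$ within $4\delta_{j-1}$, namely one close to $x'$.

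Take a largest $\delta_{j-2}$-separated subset of $T_k$, and move each point by at most $\delta_{j+1}$ into $V$. The resulting set $V'$ has $\nu_{j-2}$ points and is $8\delta_{j-1}$-separated. For points of $X_{k,j}\cap V'$, the neighbors just found are therefore distinct and outside $V'$. Hence

$$|X_{k,j}|\le2|V\setminus V'|\le2(\nu_{j+1}-\nu_{j-2}).$$

Summation gives (7). By K2, $K(x,j)\le k+C$ for $x\in X_{k,j}$.

For large $g$, let $j$ be the least index with $\operatorname{dist}(\theta,T_g)>2\delta_j$. It exists because $\theta$ is irrational, and it tends to infinity with $g$. Some $a'\in T_g$ satisfies $2\delta_j<|a'-\theta|\le2\delta_{j-1}$. Take $m=2^{j+1}$, so that $2^{-m}=\delta_{j+1}$.

If $|a-\theta|\le\delta_j$, then $k=K(a)>g$, and $a'$ shows that $a$ is paired at $j$ in $T_k$. Some $x\in X_{k,j}$ lies within $2^{-m}$ of $a$. The pair $(x,j)$ and an integer vector of norm at most $2^m|a-\theta|+C$ determine $(m,\lfloor2^m\theta\rfloor)$, which gives (6).

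If $|a-\theta|>\delta_j=2^{-m/2}$, then (6) follows from $F(m)=O(m)$. ∎

**Theorem 1**

Let $s(q)=\lambda K(q)+O(1)$ with $\lambda\ge1$. In a regular family the criterion identifies the order at every rational interior point and overfits at every irrational interior point.

**Proof**

The rational case is in Lemma 1. Otherwise let $m$ run through a sparse sequence of values from Lemma 3, and fix a large power of two $\Delta$. Take $t=2^{-m}$, and let $b$ be the point with denominator $2^m\Delta$ nearest to $\theta+tv$. Then $N=\Delta4^m/\sigma^2$, and (a), (b) and (d) of Lemma 2 hold.

We have $K(b,t)\le F(m)+C\log\Delta$. By (6), for every rational $a\in U$,

$$s(b,t)\le s(a)+C\log(2+2^m|a-\theta|)+C\log\Delta\le s(a)+\kappa N|a-\theta|^2+C'\log\Delta,$$

with $C'$ independent of $\Delta$. So (c) holds when $\Delta$ is large. ∎

We now turn to the corrected sizes. The proofs of overfitting use only admissibility and the inequalities

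$$s(a)\ge K(a)+\beta f(K(a))-C,\qquad s(b,t)\le K(b,t)+(\beta+1)f(K(b,t))+C\tag{8}$$

for some $\beta\ge0$. They hold for $s_f$ with $\beta=o_0$.

**Theorem 2**

Let $s=s_f$. If $\sum_k2^{-f(k)}<\infty$, the criterion identifies the order at almost every point of a regular family. If the series diverges, it overfits at almost every point.

**Proof**

Countably many cubes satisfying (2) cover the interior of the family, so it suffices to treat one.

*Convergence.* We adapt the singularity argument for mixture codes [3]. Put

$$M=\int_UP_b\,db,\qquad\xi=\sum_{\text{rivals }q}2^{-K(q)}P_q.$$

By R1 these measures on infinite sequences are mutually singular. Therefore $\xi(x^n)/M(x^n)\to0$, $P_\theta$-almost surely, for almost every $\theta$.

Let $m=\lceil\frac12\log n\rceil$. On $\mathbb R^d\times\{0\}$ the quadratic in (5) has its maximum at some $u=O(\sqrt{\log\log n/n})$. Let $a$ be the point with denominator $2^m$ nearest to the corresponding parameter. Rounding loses $O(1)$, so Gaussian integration bounds the part of $M(x^n)$ with $|b-\theta|\le n^{-2/5}$ by $C2^{-dm}P_a(x^n)$. The remaining part is eventually below $n^{-d}P_\theta(x^n)$, by the proof of Lemma 1(1) with an integral in place of the sum. Hence $M(x^n)\le C2^{-dm}P_a(x^n)$.

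By K2, $K(m)\le f(m)+C$, so $K(a)\le dm+f(m)+C$. It follows that

$$2^{-s(a)}P_a(x^n)\ge c\,2^{-(o_0+1)f(m)}M(x^n).$$

A rival with $K(q)\ge m/4$ satisfies

$$2^{-s(q)}P_q(x^n)\le C\,2^{-(o_0+1)f(m)}\xi(x^n),$$

so eventually no such rival is selected.

By Lemma 1, the selected model eventually has $|\mu(q)-\mu(\theta)|\le2^{-m/2}$. By (2), the points $\theta$ for which a model with $K(q)<m/4$ does so have volume at most $C2^{m/4-dm/2}$. These volumes are summable in $m$. This excludes the remaining rivals for almost every $\theta$.

*Divergence.* For large $k$ put $m=m_k=\lfloor(k-K(k))/d\rfloor$. By K1 and K3, $|T_{k-j}|\le C2^{dm-j/2}$ for $j\ge0$. Call $k$ *$J$-typical* for $\theta$ if

$$\operatorname{dist}(\theta,T_{k-j})>2^{-m+j/(4d)}\quad\text{for all }j\ge J.$$

The points for which this fails have volume at most $C2^{-J/4}$.

Restrict $k$ to multiples of an integer so large that successive $m_k$ differ by at least 4. By monotonicity $\sum2^{-f(k)}$ still diverges. If its sum over the $J$-typical $k$ converges, then the weighted proportion of atypical $k$ tends to one. By Fatou's lemma this happens on a set of volume at most $C2^{-J/4}$. So for almost every $\theta$ there is a $J$ for which the sum over $J$-typical $k$ diverges.

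Fix such $\theta$ and $J$. For a $J$-typical $k$, every rational $a\in U$ has $K(a)\ge k-J-4d\log(1+2^m|a-\theta|)$. Since $f$ has bounded increments, (8) gives

$$s(a)\ge k+\beta f(k)-C\log(2+2^m|a-\theta|).$$

Let $\Delta=f(k)+\Delta_0$, where $\Delta_0$ is a large integer. Compute an integer $y\in[\sqrt\Delta,2\sqrt\Delta]$ and put $t=y2^{-m}$. Then $4^{m-1}\le\sigma^2N\le4^m$. Choose $b$ with denominator $2^{m+O(1)}$ satisfying (a).

A shortest program for $k$ also determines $m$. Followed by $\Delta_0$ and $dm+O(1)$ digits, it describes $(b,t)$. Thus, for large $k$,

$$s(b,t)\le k+(\beta+1)f(k)+2\log\Delta_0+C.$$

The constants do not depend on $\Delta_0$, so (c) holds when $\Delta_0$ is large. Conditions (b) and (d) hold by construction, and Lemma 2 applies. ∎

The correction in Theorem 2 does not suffice at all points. Near a computable irrational point there are many more chances to overfit, and the next lemma produces them. From now on $L$ ranges over powers of two.

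**Lemma 4**

Let $\theta$ be computable and irrational. There are disjoint finite sets $\mathcal M_L$ of integers, and numbers $\gamma(m)\in[L,2L)$ for $m\in\mathcal M_L$, such that

$$m\ge L,\qquad K(m)\le2L+C,\qquad\operatorname{dist}(\theta,T_{\gamma(m)})>2^{L-m},$$

$$\sum_{m\in\mathcal M_L}2^{\gamma(m)-2L}\ge L^2/2.$$

Each member of $\bigcup_L\mathcal M_L$ is at least twice the preceding one.

**Proof**

Run the following procedure for all $L$ in parallel. Enumerate the sets $T_g$, $L\le g<2L$. Let $n_g$ count the integers issued for this $L$ since a point last entered $T_g$, or since the start if none has. Whenever

$$\sum_{g=L}^{2L-1}2^{g-2L}n_g<L^2,\tag{9}$$

issue a new integer $m\ge L$. Choose it at least twice every integer issued so far for any $L$, and so large that all points now in these sets are farther than $2^{L-m}$ from $\theta$. This choice is effective because $\theta$ is computable and irrational.

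At each issue, at least $L/2$ values of $g$ satisfy $n_g<2L\,2^{2L-g}$. For a given $g$ this can happen at no more than $(|T_g|+1)\,2L\,2^{2L-g}$ issues. The total number $H_L$ of issues therefore satisfies

$$H_L2^{-2L}\le4\sum_{g=L}^{2L-1}(|T_g|+1)2^{-g}.$$

The right side is summable over $L$. By K2, each integer issued for $L$ has $K(m)\le2L+C$.

The counters reach final values, for which (9) fails. Let $\mathcal M_L$ consist of the integers counted in some final $n_g$, and let $\gamma(m)$ be the largest such $g$. Then $m$ was issued after $T_{\gamma(m)}$ was complete, which gives the distance bound. Its contribution to the sum in (9) is at most $2^{\gamma(m)+1-2L}$, which gives the last inequality. ∎

The factor $L^2$ cannot be increased. To prove this we associate a point of $U$ with each rival. By R1 and compactness,

$$\delta_q=\min_{a\in U}h(p_q,p_a)$$

is positive, and it is computable from $q$. So one can compute a rational $\pi(q)\in U$ with $h(p_q,p_{\pi(q)})\le2\delta_q$. Let $Q_L$ be the set of rivals with $L\le K(q)<2L$. For a half-open dyadic cube $D$ of side at most one, put

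$$w(D)=\sum\{2^{-K(q)}:q\in Q_L,\ \pi(q)\in D\}.$$

**Lemma 5**

If $w(D)>0$, then $D$ contains a rational point $a\in U$ with $2^{-K(a)}\ge c\,w(D)/L$.

**Proof**

Order the rational points by their integer parts and then by their interleaved binary digits. Each $D$ is an interval in this order. Whenever a program of length $k\in[L,2L)$ halts with a rival $q$ as output, add weight $2^{-k}$ at $\pi(q)$. If $\omega_L$ is the total weight added, then $\sum_L\omega_L\le1$.

For each $\epsilon=2^{-j}$, $0\le j\le2L$, maintain a set of marked points. Whenever a maximal interval free of marks has weight at least $\epsilon$, mark a weighted median of it. Consider the sum, over these intervals, of $(\text{weight}-\epsilon/2)^+$. Added weight raises the sum by at most that weight, and each mark lowers it by at least $\epsilon/2$. So at most $2\omega_L/\epsilon$ points are marked.

Assign $\epsilon/L$ to each mark. The total over all $j$ and $L$ is at most $6$, so K2 gives $2^{-K(a)}\ge c\epsilon/L$ for marked points. In the end every interval of weight at least $\epsilon$ contains a mark. Since $2^{-2L}\le w(D)\le1$, we can choose $\epsilon\in(w(D)/2,w(D)]$. ∎

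**Lemma 6**

Let $\theta$ be irrational and let $s=s_f$ with $f$ unbounded. The probability that a member of $Q_L$ is ever selected is at most $CL^22^{-f(L)}+C/L$.

**Proof**

We may take $L$ large. If $q\in Q_L$ is selected at time $n$ and $a\in T_{3L}$, then

$$2^{-K(q)}P_q(x^n)\ge c\,2^{f(L)}\,2^{-K(a)}P_a(x^n).\tag{10}$$

For $q\in Q_L$ put $h_q=h(p_q,p_\theta)$, and define nonnegative integers $m,i,z$ by

$$2^{-m}<h_q\le2^{1-m},\qquad2^i\le h_q/\delta_q<2^{i+1},\qquad z=\min(i,m).$$

By (2), $|\pi(q)-\theta|\le C2^{-m}$. Also $\pi(q)\in T_{3L}$.

Let $R_g=\operatorname{dist}(\theta,T_g)$, which is infinite if $T_g$ is empty. Call $m$ *critical* if $L^{-4}\le2^mR_g\le L^4$ for some $g\le3L$. There are $O(L\log L)$ critical values. If the value $m$ of $q$ is not critical, there is a $g=g(q)\le3L$ with

$$R_g<L^{-4}2^{-m},\qquad R_{g-1}>L^42^{-m}.\tag{11}$$

Let $b_g$ be a point of $T_g$ nearest to $\theta$.

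For $j\ge0$ let $a_j$ be the point nearest to $\theta$ in the grid of mesh $\epsilon2^{-j}$, where $\epsilon$ is a small fixed power of two. For $j\ge m$ put $y=2^j|\mu(q)-\mu(\theta)|\le C2^{j-m}$. Then $a_j$ is described by a shortest program for $q$ followed by at most

$$2\log(2+z)+2\log(2+j-m)+C\log(2+y)\tag{12}$$

self-delimiting bits. Indeed, $q$, $z$ and $O(1)$ bits determine $m$. From $q$ and $j$ one computes a rational $b\in U$ minimizing $|\mu(b)-\mu(q)|$ to within $2^{-j}$. By (2), $|b-\theta|\le C(1+y)2^{-j}$, and it remains to give the offset of $a_j$ from $b$ in the grid.

*Step 1: each rival has a finite lifetime.* If $m$ is not critical, take $a=b_{g(q)}$ and $\Lambda=L$. Otherwise take $a=a_m$ and $\Lambda=L+z$. In both cases $s(a)\le C\Lambda$ and $|a-\theta|\le\sqrt d\,\epsilon h_q$. For small $\epsilon$, the Cauchy–Schwarz inequality and (1) give

$$E_\theta(p_q/p_a)^{1/4}\le(1-h_q^2/2)^{1/2}(1+C|a-\theta|^2)\le e^{-h_q^2/8}.$$

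Selection of $q$ requires $P_q(x^n)/P_a(x^n)\ge2^{-s(a)}$. By the maximal inequality for supermartingales, this happens after time

$$N_q=\Lambda^24^m$$

with probability at most $\exp(C\Lambda-\Lambda^2/8)\le2^{-3L}$. Since $|Q_L|\le2^{2L}$, we may restrict attention to times $n\le N_q$ at a total cost of $2^{-L}$.

*Step 2: $m$ is not critical.* By (4), except with probability $CL^{-2}$,

$$P_{b_g}(x^n)\ge P_\theta(x^n)/2\quad\text{for all }g\le3L\text{ and }n\le L^{-6}R_g^{-2}.$$

By (11), this covers the lifetime of $q$ when $g=g(q)$. On this event, (10) and (3) bound the probability of selecting $q$ by $C2^{g-f(L)-K(q)}$.

Fix $g$ with $T_{g-1}$ nonempty. The points $\pi(q)$ with $g(q)=g$ lie within $CL^{-4}R_{g-1}$ of $\theta$. They are covered by $2^d$ dyadic cubes that miss $T_{g-1}$. Lemma 5 gives

$$\sum_{g(q)=g}2^{-K(q)}\le CL2^{-g}.$$

If $T_{g-1}$ is empty, then $g$ is bounded and this inequality is trivial. Summing over $g\le3L$ gives $CL^22^{-f(L)}$.

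*Step 3: $m$ is critical and $z\le L^{1/20}$.* Fix $m$. Divide the lifetime into ranges indexed by $j=m,\dots,m+\log L+1$. The first is $n\le4^m$, and the others are $4^{j-1}<n\le4^j$.

By (1), $E_\theta(p_\theta/p_{a_j})^{30}\le1+C4^{-j}$. By Doob's inequality, except with probability $CL^{-3}$,

$$P_{a_j}(x^n)\ge L^{-1/10}P_\theta(x^n)\quad\text{for all }n\le4^j.\tag{13}$$

For $j>m$, let $A_j$ be the event that the vector of box frequencies at time $4^{j-1}$ is within $2^{-j}\log L$ of $\mu(\theta)$. Let $A_m$ be the sure event. Hoeffding's inequality gives $P_\theta(A_j^c)\le Ce^{-c\log^2L}$. There are $O(L\log^2L)$ pairs $(m,j)$, so all these events and (13) hold except with probability $C/L$.

By (12), $a_j\in T_{3L}$. On these events, (10) and (3) bound the probability of selecting $q$ in range $j$ by

$$CL^{1/10}\,2^{K(a_j)-K(q)-f(L)}P_q(A_j).$$

The descriptions in (12) are distinct programs for $a_j$ on one prefix machine. So K2 gives, for a fixed exponent $C_1$,

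$$\sum_q2^{-K(q)}(2+y)^{-C_1}\le CL^{1/10}(\log L)^2\,2^{-K(a_j)},$$

where the sum is over the rivals under consideration.

For $y>2\log L$, which forces $j>m$, Hoeffding's inequality gives $P_q(A_j)\le Ce^{-cy^2}$. Hence in all cases $P_q(A_j)\le C(\log L)^{C_1}(2+y)^{-C_1}$. Summing over $q$, $j$ and $m$ gives at most $CL^{6/5}(\log L)^C2^{-f(L)}$.

*Step 4: $m$ is critical and $z>L^{1/20}$.* These rivals are so close to $\pi(q)$ that they seldom beat it. Fix $m$ and $z$, put $N=(L+z)^24^m$, and let $\rho$ be the largest power of two not exceeding $2^m/N$. Since $L<z^{20}$ and $z\le\min(i,m)$,

$$\delta_q\le\rho,\qquad\sqrt N\,\delta_q\le z^C2^{-z},\qquad N2^{-4m}\le z^C2^{-z}.$$

The points $\pi(q)$ lie in at most $z^C$ dyadic cubes of side $\rho$. Fix one such cube $D$, and take $a\in D$ from Lemma 5. Then $a\in T_{3L}$ and $|a-\theta|\le C2^{-m}$. Put

$$\phi=\min(p_\theta/p_a,2).$$

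By (1), $P_\theta\{p_\theta/p_a>2\}\le C2^{-4m}$. Thus, except with probability $Cz^C2^{-z}$, we have $\phi=p_\theta/p_a$ at each of the first $N$ observations.

Let $p$ be either $p_q$ or $p_{\pi(q)}$, where $\pi(q)\in D$. Then $h(p,p_a)\le C\rho$. Use the identity

$$p-p_a=2\sqrt{p_a}(\sqrt p-\sqrt{p_a})+(\sqrt p-\sqrt{p_a})^2,$$

together with $|\phi-1|\le1$ and (1), to obtain

$$\int p\phi=\int p_a\phi+\int(p-p_a)(\phi-1)=1+O(2^{-4m}+\rho2^{-m}+\rho^2)=1+O(1/N).$$

The normalized densities $\tilde p=p\phi/\int p\phi$ therefore satisfy

$$\tilde P(x^n)\asymp P(x^n)\prod_{j\le n}\phi(x_j)\quad(n\le N),\qquad h(\tilde p_q,\tilde p_{\pi(q)})\le C\delta_q.$$

Suppose $q$ is selected at a time $n\le N$ up to which $\phi$ has not been truncated. Apply (10) to $a$ and to $\pi(q)$, recalling that $K(\pi(q))\le K(q)+C$ and that $f(L)$ is large. This gives

$$P_\theta(x^n)\le C2^{K(a)-K(q)}\tilde P_q(x^n),\qquad\tilde P_q(x^n)\ge2\tilde P_{\pi(q)}(x^n).$$

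Stop at the first such time and apply (4) under $\tilde P_q$. The $P_\theta$-probability of the event is at most $C2^{K(a)-K(q)}z^C2^{-z}$. By the choice of $a$, its sum over $q$ is at most $CLz^C2^{-z}$. The sum over cubes, over $z>L^{1/20}$ and over critical $m$ is $O(1/L)$.

The four steps together prove the lemma. ∎

**Theorem 3**

Let $s=s_f$. If $\sum_kk\,2^{-f(k)}<\infty$, the criterion identifies the order at every interior point of a regular family. If the series diverges, it overfits at every computable irrational interior point.

**Proof**

The series converges if and only if $\sum_LL^22^{-f(L)}$ does.

*Convergence.* By Lemma 1 we may assume that $\theta$ is irrational. By Lemma 6 and the Borel–Cantelli lemma, only finitely many rivals are ever selected. Each differs from $p_\theta$ on some rational box, so by Lemma 1(1) it is selected finitely often. Lemma 1(2) now gives the result.

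*Divergence.* For fixed $u$ with nonnegative coordinates, R3 gives

$$h(p_{(\theta,0)+\epsilon u},p_\theta)^2=\tfrac14\epsilon^2u^{\mathsf T}Iu+O(\epsilon^3).$$

If $\theta$ is computable, so is the left side for rational $u$ and $\epsilon$. Hence $I$ and $v$ are computable.

For large $L$ and $m\in\mathcal M_L$, put $t=2^{-m}$ and compute a rational $b$ within $2^{-2m}$ of $\theta+tv$. By Lemma 4 and (8),

$$s(b,t)\le2L+(\beta+1)f(L)+C.$$

Take $\Delta=2L-\gamma(m)+f(L)+\Delta_0$, with $\Delta_0$ a large constant. Then $24\le\Delta\le3L\le3m$ and $N=\Delta4^m/\sigma^2$. Since successive values of $m$ at least double, (a) and (b) of Lemma 2 hold.

If $K(a)>\gamma(m)$, then $s(a)\ge\gamma(m)+\beta f(L)-C$. Otherwise $N|a-\theta|^2\ge c4^L$. In either case (c) holds. Finally,

$$\sum2^{-\Delta}\ge c\sum_LL^22^{-f(L)}=\infty,$$

and Lemma 2 applies. ∎

## 4 Choice of the Representation

The lower bounds are not a consequence of the particular form of $s_f$. Call a prefix representation *effective* if it has a decoding algorithm. By K2 its sizes satisfy $s(q)\ge K(q)-O(1)$, and we call $s(q)-K(q)$ its *redundancy*.

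**Corollary**

Let $f$ be a correction. Suppose that an effective representation has redundancy at most $f(K(q))+O(1)$ on models of orders $o_0$ and $o_0+1$.

1. If $\sum_k2^{-f(k)}=\infty$, it overfits at almost every point.
2. If $\sum_kk\,2^{-f(k)}=\infty$, it overfits at every computable irrational interior point.

**Proof**

The sizes are admissible and satisfy (8) with $\beta=0$. The divergence proofs of Theorems 2 and 3 apply unchanged. ∎

Consequently a shorter representation is not always a better one for choosing the order. For $f(k)=3\log k$, the size $K(q)$ never exceeds $s_f(q)$, yet only $s_f$ identifies the order at irrational points.

The sizes $s_f$ are not computable, but the convergence proof of Theorem 2 also applies to explicit codes. It uses only Kraft's inequality and the bound $dm+f(m)+O(1)$ for points with denominator $2^m$. So in that half of the theorem $K$ may be replaced by a code that states the order, then $m$ in $f(m)+O(1)$ bits, and then the integer part and $m$ binary digits of each parameter.

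The failure in Theorem 1 also occurs for explicit codes.

**Example**

Consider polynomial fitting, as in Section 5, with parameters having finite binary expansions. Let $\ell(j)=2\lceil\log_3(|j|+1)\rceil+3$ be the integer code of [17]. Suppose that, to save space, the parameters share one exponent. They are written as $j_i2^{-m}$ with the least possible $m\ge0$, and

$$s(q)=\ell(o(q))+\ell(m)+\sum_i\ell(j_i).$$

On a cube that avoids the coordinate hyperplanes, a point with exponent $m$ has size $\Phi(m)+O(1)$, where $\Phi(m)=\ell(m)+2dm/\log3$. The function $\Phi$ increases with bounded increments. At most $C2^{d(m-j)}$ points have exponent $m-j$. The volume argument of Theorem 2 therefore gives, for almost every $\theta$, infinitely many $m$ with

$$\Phi(m)\le s(a)+C\log(2+2^m|a-\theta|)\quad\text{for all }a.$$

The rival in the proof of Theorem 1 has size at most $\Phi(m)+C\log\Delta$. That proof now shows that this code overfits at almost every $\theta$.

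## 5 Applications

We verify R1–R4 for two problems considered in [17]. Theorems 1–3 then apply at every parameter point of every order.

**1. Polynomial fitting**

An observation is a pair $(x,y)$, where $x$ is uniform on $[0,1]$ and $y$ is a polynomial in $x$ plus independent centered Gaussian noise. A model has rational coefficients and a positive rational variance. Its order is the degree.

For true degree $k$, take a small cube of coefficients and variances on which the degree remains $k$. The additional parameter is the coefficient $t$ of $x^{k+1}$. Condition R1 is immediate. The first three derivatives of the log density are bounded by $C(1+y^2)$, which gives R3. If $e$ is the noise, the scores are proportional to

$$e,\ ex,\ \dots,\ ex^{k+1},\ e^2-Ee^2.$$

They are linearly independent, which gives R4.

For a weakly convergent sequence of models of degree at most $k$, tightness bounds the variances and the coefficients. If the limit is $p_\theta$, every limit point of the parameters must be $\theta$. This gives R2.

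**2. Clustering**

A model is a finite mixture of distinct spherical Gaussian densities on $\mathbb R^l$, with rational weights, means and variances, listed in a fixed canonical order. Its order is the number of components. Neither this number nor the means are bounded, and weights and variances may be arbitrarily small. The maximum likelihood is then infinite for two or more components, so criteria based on it are undefined.

Take a small cube around the true parameters on which the labeling of the components is unambiguous. Let $\varphi$ be a rational Gaussian density whose variance is below all variances in the cube, and put

$$p_{a,t}=(1-t)p_a+t\varphi,\qquad0\le t\le1/2.$$

Finite Gaussian mixtures are identifiable [21], which gives R1. Each component, and also $\varphi$, is at most $Cp_{a,t}$. A derivative of order $j\le3$ of $\ln p_{a,t}$ is therefore bounded by $C(1+|x|^{2j})$, which gives R3.

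The Fourier transform of a linear combination of the first derivatives of $p_{a,t}$ is a sum of polynomials multiplied by distinct Gaussian characteristic functions. Such a sum vanishes only if each polynomial does. The term belonging to $\varphi$ eliminates the coefficient of $t$. The remaining constant, linear and quadratic terms eliminate the coefficients of the weights, means and variances. This gives R4.

Finally, let mixtures with at most $o_0$ components converge weakly to the truth. Along a subsequence every weight converges, and every component converges vaguely to a Gaussian law, a point mass or zero. The limit has $o_0$ distinct Gaussian components. Identifiability forces all the parameters to converge to the true ones, which gives R2.

For example, take the source $\frac12N(0,1)+\frac12N(\sqrt2,1)$ and select the mixture minimizing

$$K(q)+c\,o(q)\log K(q)-\log P_q(x^n).$$

With probability one it has more than two components infinitely often if $0\le c\le2$, and exactly two for all large $n$ if $c>2$.

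The autoregressive, Markov chain and mean shift problems of [17] do not have independent, identically distributed observations, and are not covered by these theorems.
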